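# Pairwise Marginal Policy Gradients: Optimal Estimators for Teams of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In many cooperative tasks, such as load balancing and resource allocation, the environment responds to how many agents take each action and ignores which agents take it. The standard policy gradient does not exploit this. For $N$ agents with $K$ actions each, its score has variance up to $N(K-1)$ in the Fisher norm. Conditioning the score on the action counts cannot increase the variance, but for heterogeneous agents the conditional score is #P-hard to compute.

We introduce the *pairwise marginal policy gradient* (PMPG). It is exactly unbiased, needs no critic, and takes $O(NK\log^2N)$ operations. For arbitrary, unrelated agent policies, its score has variance at most $(K-1)\min\{N,K\}$ in the Fisher norm. This constant is optimal for every $N$ and $K$, even for the exact marginal estimator. No method, biased or unbiased, estimates the natural gradient from fewer samples in the worst case, up to a universal factor. We extend these results to every additive aggregate of finitely many actions, and give a companion estimator for angular and clipped actions.

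## 1 Introduction

Policy gradient methods become noisier as agents are added. Each agent contributes its own score, all scores are multiplied by one team return, and the variance grows linearly with the size of the team. Yet in large teams the environment often sees only a summary of the joint action. A server responds to the number of jobs it receives, and a power grid to total demand.

Eisenach et al. (2019) showed that when the environment sees only a function $T(a)$ of the action, the score of $a$ can be replaced by the score of $T(a)$. This *marginal policy gradient* never has higher variance. Their theorem leaves two questions open. How much variance remains? And can the reduction be obtained when the law of $T(a)$ is intractable? In their experiments $T$ removes one of two degrees of freedom, and the variance roughly halves.

This paper answers both questions when $T$ aggregates the actions of a team. The answer rests on a new inequality. If $a_1,\dots,a_N$ are independent, take values in $\{1,\dots,K\}$, and have histogram $T$, then

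$$
\sum_{i=1}^N\sum_{x=1}^K\frac{\operatorname{Var}\big(\mathbb P(a_i=x\mid T)\big)}{\mathbb P(a_i=x)}\;\le\;(K-1)\min\{N,K\}. \tag{1}
$$

The laws of the $a_i$ need not be similar, and their probabilities need not be bounded away from zero. The constant is best possible, so the worst-case variance stops growing at exactly $N=K$ agents.

The proof is constructive. Conditioning separately for each *pair of actions* gives an unbiased estimator that satisfies the same sharp bound and runs in nearly linear time. We show that this estimator is minimax optimal among all procedures, including those that fit a critic or choose joint actions adaptively. For general additive aggregates, the role of $K(K-1)$ is played by the number of different changes that a single agent can make to the aggregate.

### 1.1 Related Work

**Multi-Agent Credit Assignment.** Kuba et al. (2021) analyze how other agents inflate the variance of policy gradients and derive an optimal baseline. Counterfactual baselines (Foerster et al., 2018), mean-field critics (Yang et al., 2018) and permutation-invariant critics (Liu et al., 2019) rely on a learned value function. Nguyen et al. (2018) use counts for populations that share a policy. Yang & Liu (2026) obtain a variance bound free of $N$ by mixing a separate guidance signal into the update. PMPG allows every agent a different policy and uses only the observed return.

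**Marginal Policy Gradients.** Fujita & Maeda (2018) treat clipped actions. Eisenach et al. (2019) treat directions and give the general Rao–Blackwell principle. Both methods evaluate the marginal density. For counts that density is a permanent, which is hard to compute exactly (Valiant, 1979) and can be approximated in polynomial time of high degree (Jerrum et al., 2004).

**Information in Sums and Shuffles.** For identically distributed agents the left side of (1) equals $K-1$ by symmetry; see Dembo et al. (2001) for related results on i.i.d. sums. Variance-drop inequalities (Madiman & Barron, 2007) allow different laws. They control one function of $T$ at a time, whereas (1) bounds a trace over all such functions. Al-Najjar & Smorodinsky (2000) bound the average influence of a player on an outcome.

The bounds of Barnes et al. (2020) depend on the number of values of $T$. They give $O(K\log N)$ for the exact marginal score of softmax logits in the Euclidean norm, and a bound polynomial in $N$ for the quantity in (1). Han & Niles-Weed (2024) prove $N$-free bounds on a different divergence for shuffled samples, with constants depending on how much the laws overlap. We know of no earlier bound on (1) that is uniform in both $N$ and the laws.

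**Borrowed Tools.** The conditional Bernoulli distribution is studied by Chen et al. (1994), and Tarlow et al. (2012) compute its marginals in nearly linear time. Identity (5) below is a classical Bezoutian identity; relations of this kind for Bernoulli sums appear in Hillion & Johnson (2016). Inequality (8) is Thomson's principle for electrical networks (Doyle & Snell, 1984).

## 2 Preliminaries

**Notation and Setup.** There are $N\ge2$ agents. Agent $i$ has a finite action set $\mathcal A_i\subset\mathbb R^D$, and $K:=\max_i|\mathcal A_i|\ge2$. The *aggregate* of a joint action $a$ is
$$T(a):=a_1+\dots+a_N.$$
In the *count model*, every $\mathcal A_i$ is the standard basis of $\mathbb R^K$, so $T(a)$ is the histogram.

In state $s$ the agents act independently, with $a_i\sim\pi_i(\cdot\mid s)$. The policies are positive and differentiable in a parameter $\theta$, with scores bounded uniformly in $s$ and locally uniformly in $\theta$. The joint law of the reward and the next state depends on $(s,a)$ only through $(s,T(a))$. An episode has $H$ steps and return $R\in[0,1]$. The objective is $\eta(\theta):=\mathbb E R$. We omit $s$ when it is fixed.

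**Scores and Their Variance.** The standard score is $\psi:=\sum_i\nabla\log\pi_i(a_i)$. Its Fisher matrix is $F(s):=\mathbb E[\psi\psi^\top\mid s]$, with pseudo-inverse $F^+$. We put $\lambda:=\sup_s\|F(s)\|_{\rm op}$. The following definition separates the estimator from the parametrization.

**Definition 2.1 (Credit Assignment).** A *credit assignment* is a family $c$ of real functions $c_i(x)=c_i(x;a)$ of the joint action, indexed by $i$ and $x\in\mathcal A_i$, such that
$$\mathbb E[c_i(x)\mid T]=\mathbb P(a_i=x\mid T)-\pi_i(x).$$
Its *score* and its *cost* are
$$\psi_c:=\sum_{i,x}c_i(x)\nabla\log\pi_i(x),\qquad \mathcal I(c):=\mathbb E\sum_{i,x}\frac{c_i(x)^2}{\pi_i(x)}.$$

The standard score comes from $c^{\rm std}_i(x)=\mathbf 1\{a_i=x\}-\pi_i(x)$, which has cost $\sum_i(|\mathcal A_i|-1)$. The marginal score comes from $c^{\rm mar}_i(x)=\mathbb P(a_i=x\mid T)-\pi_i(x)$, whose cost in the count model is the left side of (1). By Jensen's inequality, $c^{\rm mar}$ has the least cost of all credit assignments.

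**Stochastic Policy Gradients.** Every credit assignment gives an unbiased gradient whose variance is controlled by the cost. The proof is in Appendix A.1.

**Lemma 2.2.** *Choose a credit assignment $c$ in each state, and let $g_c:=R\sum_{t=1}^H\psi_c(s_t,a_t)$. Then*
$$\mathbb E g_c=\nabla\eta,\qquad \mathbb E[\psi_c^\top F^+\psi_c\mid s]\le\mathcal I(c),\qquad \mathbb E\|g_c\|^2\le H\lambda\sup_s\mathcal I(c).$$

**Remark 2.3.** If the agents have separate parameters, $F$ is block diagonal and $\lambda$ is a single-agent constant. If they share parameters, $\lambda$ may grow with $N$, but the Fisher-norm bound is unchanged. For separate tabular softmax policies, the Fisher-norm bound is an equality whenever $\sum_xc_i(x)=0$ for every $i$. All credit assignments used below have this property.

## 3 Pairwise Marginal Policy Gradients

We first describe the method in the count model. Computing $c^{\rm mar}$ means inferring which agent took which action from the counts. This is #P-hard when $K$ is part of the input (Appendix B.1). With only two actions it is easy, and PMPG is built from two-action problems.

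#### Conditional Bernoulli Distribution

**Definition 3.1.** Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means $r_i\in(0,1)$. Their law given $\sum_j\xi_j=k$ is the *conditional Bernoulli distribution*. Its marginals are
$$\hat r_i=\frac{r_i\,\mathbb P\big(\sum_{j\ne i}\xi_j=k-1\big)}{\mathbb P\big(\sum_j\xi_j=k\big)}.$$

#### Policy Gradient Method

After observing $a$, do the following for each pair of actions $x<y$.

1. Collect the agents that played $x$ or $y$, and let $k$ be the number that played $y$.
2. For each of them set $r_i=\pi_i(y)/(\pi_i(x)+\pi_i(y))$, and compute the marginals $\hat r_i$.
3. Set $h_i(y)=\hat r_i$ if $a_i=x$, and $h_i(x)=1-\hat r_i$ if $a_i=y$.

Thus $h_i(z)$ is the probability that agent $i$ played $z$, as judged by an observer who knows which agents played in $\{a_i,z\}$ and how many chose each. Define

$$
c^{\rm pw}_i(z):=\big(\pi_i(a_i)+\pi_i(z)\big)h_i(z)-\pi_i(z)\quad(z\ne a_i),\qquad c^{\rm pw}_i(a_i):=-\sum_{z\ne a_i}c^{\rm pw}_i(z). \tag{2}
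$$

The PMPG estimator is $g_{c^{\rm pw}}$. It is obtained by differentiating $R\sum_{t,i,x}c^{\rm pw}_i(x;a_t)\log\pi_i(x\mid s_t)$ with the coefficients held fixed.

## 4 Estimators for General Aggregates

### 4.1 Setup

The nonzero changes that one agent can make to the aggregate form the set
$$\mathcal D:=\bigcup_i(\mathcal A_i-\mathcal A_i)\setminus\{0\}.$$

**Definition 4.1 (Swap Class).** A *swap class* $M$ consists of a vector $v\in\mathcal D$ and, for each agent $i$, a possibly empty collection of disjoint pairs $\{x,x+v\}\subset\mathcal A_i$.

Fix a family $\mathcal M$ of swap classes in which each pair of actions of each agent occurs exactly once. To construct one, take one $v$ from each pair $\pm v$ in $\mathcal D$. The edges $\{x,x+v\}$ in $\mathcal A_i$ form disjoint paths. Coloring each path alternately gives at most two classes for $v$. One class suffices if no $\mathcal A_i$ contains a progression $x,x+v,x+2v$. Hence
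$$2|\mathcal M|\le2|\mathcal D|,$$
and $2|\mathcal M|=|\mathcal D|$ when the action sets contain no three-term progression.

Agent $i$ is *active* in $M$ if $a_i$ lies in one of its pairs $\{x,x+v\}$ in $M$. In that case put $\xi_i=\mathbf 1\{a_i=x+v\}$. Let $T_M(a)$ record the action of every inactive agent, the pair of every active agent, and the sum of the $\xi_i$. Then $T$ is a function of $T_M$.

For $z\ne a_i$, let $M$ be the class containing agent $i$'s pair $\{a_i,z\}$. Let $h_i(z)$ be the conditional probability that agent $i$ plays $z$, given the observed value of $T_M$. Formula (2) now defines $c^{\rm pw}$ in general.

The upper and lower bounds involve the numbers
$$\kappa:=\min\Big\{2|\mathcal M|,\ \sum_i(|\mathcal A_i|-1)\Big\},\qquad J:=\max_{a^\circ}\Big|\bigcup_i(\mathcal A_i-a_i^\circ)\setminus\{0\}\Big|,$$
where $a^\circ$ ranges over joint actions.

### 4.2 Variance Reduction Guarantee

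The main step is the case of two actions, proved in Appendix B.2.

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with arbitrary means in $(0,1)$, and let $S=\sum_i\xi_i$. Then*
$$\sum_{i=1}^m\frac{\operatorname{Var}(\mathbb E[\xi_i\mid S])}{\operatorname{Var}(\xi_i)}\le2-\mathbb P(S=0)-\mathbb P(S=m).$$

Each swap class therefore costs at most $2$, however many agents are active in it. The contributions of different classes are correlated, but an electrical-network inequality combines their bounds without loss. This gives the main theorem, proved in Appendix B.3.

**Theorem 4.3.** *For all action sets and all positive product policies $\pi$, the family $c^{\rm pw}$ is a credit assignment. Given $\mathcal M$, it can be computed in $O(NK\log^2N)$ arithmetic operations. Moreover,*
$$J\;\le\;\sup_\pi\mathcal I(c^{\rm mar})\;\le\;\sup_\pi\mathcal I(c^{\rm pw})\;\le\;\kappa.$$
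*In particular, PMPG is unbiased and $\mathbb E\|g_{c^{\rm pw}}\|^2\le H\lambda\kappa$.*

### 4.3 Examples

#### Action Counts

In the count model there is one class for each pair of actions, so $2|\mathcal M|=K(K-1)$. A joint action with $\min\{N,K\}$ distinct entries shows that $J\ge(K-1)\min\{N,K\}$. The two ends of Theorem 4.3 meet, which proves (1) and its sharpness.

**Corollary 4.4.** *In the count model,*
$$\sup_\pi\mathcal I(c^{\rm mar})=\sup_\pi\mathcal I(c^{\rm pw})=(K-1)\min\{N,K\}.$$

#### Sums of Actions

Suppose all agents have the same action set and $N\ge K$. A joint action that uses every action shows that $J=|\mathcal D|$.

**Corollary 4.5.** *For a common action set and $N\ge K$, both suprema in Theorem 4.3 lie between $|\mathcal D|$ and $2|\mathcal D|$. They equal $|\mathcal D|$ if the action set has no three-term progression, as is the case for every subset of $\{0,1\}^D$.*

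For example, if agents choose quantities in $\{0,\dots,K-1\}$ and only the total matters, the worst-case cost is $\Theta(K)$.

#### Individual Payoffs

In an anonymous game (Daskalakis & Papadimitriou, 2015), an agent's reward may also depend on its own action. Let $c^{(j)}$ use the standard credit for agent $j$, and for the others the pairwise credit computed without $j$. The next result is proved in Appendix B.4.

**Corollary 4.6.** *Suppose transitions depend on $a$ through $T(a)$, and agent $j$'s reward depends on $a$ through $(a_j,T(a))$. Let $R_j\in[0,1]$ be its return. Then*
$$\frac1N\sum_jR_j\sum_t\psi_{c^{(j)}}(s_t,a_t)$$
*is an unbiased gradient of $\frac1N\sum_j\mathbb ER_j$, with second moment at most $H\lambda(\kappa+K-1)$.*

#### Angular and Clipped Actions

For continuous actions we pair agents instead of actions. Suppose the executed actions $b_i$ are independent, with positive densities $p_i$ relative to a common measure, and the environment sees only their multiset. Let $\psi_i=\nabla\log p_i$ have mean zero under $p_i$, and put
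$$I_i:=\mathbb E\|\psi_i(b_i)\|^2,\qquad V_{ik}:=\int\frac{\|\nabla p_i\|^2}{p_k}+I_i\Big(\int\frac{p_i^2}{p_k}-1\Big).$$
Assume $0<V_{ik}<\infty$. With weights $w_{ik}:=V_{ik}^{-1}/\sum_{l=1}^NV_{il}^{-1}$, define

$$
\hat\psi_i:=\psi_i(b_i)+\sum_{k\ne i}w_{ik}\frac{p_i(b_k)}{p_k(b_k)}\big(\psi_i(b_k)-\psi_i(b_i)\big). \tag{3}
$$

**Proposition 4.7.** *The scores $\hat\psi_i$ and $\psi_i(b_i)$ have the same conditional mean given the multiset, and*
$$\mathbb E\|\hat\psi_i\|^2=\Big(\sum_{k=1}^NV_{ik}^{-1}\Big)^{-1}.$$
*In particular, let $b_i$ be obtained from $\mathcal N(\theta_i,I_d)$ by normalization, or by clipping to a common box, and differentiate with respect to $\theta_i$. If the means can be split into $L$ groups of diameter at most $1$, then $\sum_i\mathbb E\|\hat\psi_i\|^2\le8dL$.*

The proof is in Appendix B.5. Means in a ball of radius $\rho$ allow $L\le(1+4\rho)^d$, for every $N$.

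### 4.4 Discussion

A histogram has $K-1$ degrees of freedom, and counting them predicts the cost correctly when all policies are equal. It fails for nearly deterministic, heterogeneous policies. If one count drops and another rises, an observer can then tell which rare deviation occurred, and each distinguishable deviation contributes one unit of cost. There are up to $K(K-1)$ such deviations. Corollary 4.4 says that no configuration of policies, with any number of agents, is more informative than this one.

## 5 Applications and Discussion

Proofs for this section are in Appendix C.

### 5.1 Estimating the Natural Gradient

Consider one state and $H=1$, with rewards in $[0,1]$ of unknown mean $q(T(a))$. The natural gradient of a tabular softmax policy is represented by the advantages
$$A_i(x):=\mathbb E[q(T)\mid a_i=x]-\mathbb E\,q(T).$$
We measure error in the corresponding Fisher norm:
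$$\mathcal L(\hat A):=\sum_{i,x}\pi_i(x)\big(\hat A_i(x)-A_i(x)\big)^2.$$
Let $\mathcal R_n:=\sup_\pi\inf_{\hat A}\sup\mathbb E\,\mathcal L(\hat A)$, where the inner supremum is over reward distributions. The infimum is over all procedures that know $\pi$ and observe rewards at $n$ adaptively chosen joint actions.

**Theorem 5.1.** *For all action sets and all $n\ge1$,*
$$2^{-10}\min\{1,J/n\}\;\le\;\mathcal R_n\;\le\;\min\{1/4,\kappa/n\}.$$
*Averaging PMPG over on-policy samples achieves the bound $\kappa/n$. In the count model,*
$$\mathcal R_n=\Theta\big(\min\{1,\,K\min\{N,K\}/n\}\big).$$

Thus $K^2/\varepsilon^2$ team rewards determine the advantages of all $N$ agents to total error $\varepsilon$. In the worst case, no critic can improve this by more than a constant factor.

### 5.2 Policy Optimization

**Corollary 5.2.** *Let $\pi_i(x\mid s)\propto\exp\langle\theta_i,\phi_i(s,x)\rangle$, with separate parameters and $\|\phi_i\|\le1$. Run stochastic gradient ascent with PMPG for $n$ episodes, with step size $\alpha=H^{-1}\sqrt{2/(\kappa n)}$. Then*
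$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla\eta(\theta^t)\|^2\le H\sqrt{2\kappa/n}.$$

In the count model, $2H^2K^2/\varepsilon^4$ episodes therefore suffice for an $\varepsilon$-stationary point of the joint parameter, for every $N$. The same argument with the standard estimator gives $2H^2N/\varepsilon^4$.

### 5.3 Learning Against Changing Losses

In round $t$, an adversary who sees the past chooses a team loss $\ell_t(T)\in[0,1]$. The team plays $a^t\sim\pi^t$ and observes only the loss incurred. Starting from uniform policies, update
$$\pi_i^{t+1}(x)\propto\pi_i^t(x)\exp\big(-\alpha\,\ell_t(T(a^t))\,c_i^{\rm pw}(x)/\pi_i^t(x)\big).$$
Agent $i$'s regret is
$$\operatorname{Reg}_i:=\max_{x\in\mathcal A_i}\mathbb E\sum_{t=1}^n\big[\ell_t(T(a^t))-\ell_t(T(x,a^t_{-i}))\big].$$

**Corollary 5.3.** *With $\alpha=\min\{1/K,\sqrt{N\log K/(\kappa n)}\}$,*
$$\frac1N\sum_i\operatorname{Reg}_i\le2\sqrt{\frac{\kappa\,n\log K}{N}}+K\log K.$$

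Independent copies of Exp3 guarantee $O(\sqrt{nK\log K})$ per agent (Auer et al., 2002). With PMPG in the count model, the leading term is smaller by a factor of order $\sqrt{N/K}$ once $N\ge K$. The guarantee for the average agent improves as the team grows.

### 5.4 Discussion

For aggregated actions, marginalization removes the dependence of the variance on team size. In the count model its full worst-case benefit is available in nearly linear time.

The results have limits. The estimator needs access to all policies and actions during training. The state may contain private observations, but the theorems do not cover private states driven by an agent's own action. Optimality is proved for worst-case variance and estimation in the Fisher norm; we do not claim it for the rates in Sections 5.2 and 5.3. It also remains open whether the factor $2$ in Corollary 4.5 is needed.

## A Additional Preliminaries

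### A.1 Proof of Lemma 2.2

Since $\sum_x\pi_i(x)\nabla\log\pi_i(x)=0$, Definition 2.1 gives $\mathbb E[\psi_c\mid s,T]=\mathbb E[\psi\mid s,T]$. Given $(s_t,T(a_t))$, the action $a_t$ is independent of all rewards in the episode. Hence
$$\mathbb E[R\,\psi_c(s_t,a_t)]=\mathbb E[R\,\psi(s_t,a_t)].$$
Summing over $t$ and using the likelihood-ratio identity $\nabla\eta=\mathbb E[R\sum_t\psi(s_t,a_t)]$ (Williams, 1992) proves unbiasedness.

Let $B$ be the matrix with columns $\sqrt{\pi_i(x)}\,\nabla\log\pi_i(x)$, and let $y$ have entries $c_i(x)/\sqrt{\pi_i(x)}$. Then $\psi_c=By$ and $\mathbb E\|y\|^2=\mathcal I(c)$. The agents' scores are independent and centered, so $F=BB^\top$. The matrix $B^\top F^+B$ is an orthogonal projection, and therefore
$$\psi_c^\top F^+\psi_c\le\|y\|^2,\qquad\|\psi_c\|^2\le\lambda\|y\|^2.$$
For separate tabular softmax policies, the projection is onto $\{y:\sum_x\sqrt{\pi_i(x)}\,y_{ix}=0\text{ for all }i\}$. This gives the equality in Remark 2.3.

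Finally, the $\psi_c(s_t,a_t)$ are martingale differences and $R^2\le1$. So
$$\mathbb E\|g_c\|^2\le\sum_t\mathbb E\|\psi_c(s_t,a_t)\|^2\le H\lambda\sup_s\mathcal I(c).\qquad\blacksquare$$

### A.2 Bernoulli Sums

Let $Q$ be the law of a sum of $m-1$ independent Bernoulli variables with means in $(0,1)$. Then $Q_k>0$ for $0\le k\le m-1$. Its generating polynomial has only real roots, so Newton's inequalities give $Q_k^2\ge Q_{k-1}Q_{k+1}$. Consequently $Q_{k-1}/Q_k$ is nondecreasing for $0\le k\le m-1$, where $Q_{-1}=0$.

## B Theory and Methodology

### B.1 Computation

**The pairwise estimator.** Consider a class with $m$ active agents. Let $P_k$ be the coefficient of $z^k$ in $\prod_i(u_i+r_iz)$. Multiplying the factors along a balanced binary tree, using the fast Fourier transform, computes $P_k$ in $O(m\log^2(2m))$ operations. Reverse-mode differentiation computes all partial derivatives at a constant multiple of this cost (Baur & Strassen, 1983). At $u_i=1-r_i$,
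$$\hat r_i=\frac{r_i}{P_k}\,\frac{\partial P_k}{\partial r_i}.$$
Agent $i$ is active in exactly $|\mathcal A_i|-1$ classes, one for each $z\ne a_i$. The values of $m$ thus sum to at most $NK$, and the total cost is $O(NK\log^2N)$.

**The exact marginal estimator.** In the count model take $N=K$ and $T=(1,\dots,1)$. Let $\Pi=(\pi_i(x))$, and let $\Pi'$ be $\Pi$ without its last row and column. Then
$$\mathbb P(a_N=K\mid T)=\pi_N(K)\operatorname{per}(\Pi')/\operatorname{per}(\Pi).$$
By rescaling rows and recursing, $N$ exact evaluations of $c^{\rm mar}$ give the permanent of any positive rational matrix. For a $0/1$ matrix, replace each zero by $1/(2\,N!)$ and round the resulting permanent down. Computing $0/1$ permanents is #P-hard (Valiant, 1979), so computing $c^{\rm mar}$ is too.

### B.2 Proof of Lemma 4.2

Write $r_i=\mathbb E\xi_i$, $\bar r_i=1-r_i$ and $\sigma_i^2=r_i\bar r_i$. For all integers $k$, let $P_k=\mathbb P(S=k)$ and $Q^i_k=\mathbb P(S-\xi_i=k)$. Then $P_k=r_iQ^i_{k-1}+\bar r_iQ^i_k$. For $0\le k\le m$,
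$$\mathbb E[\xi_i\mid S=k]-r_i=\frac{r_iQ^i_{k-1}}{P_k}-r_i=\frac{\sigma_i^2(Q^i_{k-1}-Q^i_k)}{P_k}.$$
The quantity to be bounded is therefore

$$
W:=\sum_{k=0}^m\frac1{P_k}\sum_i\sigma_i^2\big(Q^i_{k-1}-Q^i_k\big)^2. \tag{4}
$$

**Step 1: an identity.** Let $G(x)=\prod_i(\bar r_i+r_ix)$ and $G_i(x)=G(x)/(\bar r_i+r_ix)$. By the product rule,
$$
\begin{aligned}
xG'(x)G(y)-yG'(y)G(x)&=\sum_iG_i(x)G_i(y)\big[r_ix(\bar r_i+r_iy)-r_iy(\bar r_i+r_ix)\big]\\
&=(x-y)\sum_i\sigma_i^2G_i(x)G_i(y).
\end{aligned}
$$
Comparing the coefficients of $x^{k+1}y^k$ gives, for $k\ge0$,

$$
P_kP_{k+1}=\sum_i\sigma_i^2\big[(Q^i_k)^2-Q^i_{k-1}Q^i_{k+1}\big]. \tag{5}
$$

For $k=-1$ both sides vanish.

**Step 2: removing the squares.** Expand the square in (4), and apply (5) at $k-1$ and at $k$. This gives
$$\sum_i\sigma_i^2(Q^i_{k-1}-Q^i_k)^2=P_k(P_{k-1}+P_{k+1})+\sum_i\sigma_i^2\big[Q^i_k(Q^i_{k-2}-Q^i_{k-1})+Q^i_{k-1}(Q^i_{k+1}-Q^i_k)\big].$$
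Divide by $P_k$ and sum over $0\le k\le m$:

$$
W=2-P_0-P_m+\sum_i\sigma_i^2E_i, \tag{6}
$$

where
$$E_i:=\sum_{k=0}^m\frac{Q^i_k}{P_k}\big(Q^i_{k-2}-Q^i_{k-1}\big)+\sum_{k=0}^m\frac{Q^i_{k-1}}{P_k}\big(Q^i_{k+1}-Q^i_k\big).$$

**Step 3: the remainder is nonpositive.** Fix $i$ and drop the superscript. For $0\le k\le m$ let $u_k=Q_k/P_k$ and $w_k=Q_{k-1}/P_k$. Set $u_{m+1}=0$ and $w_{-1}=0$.

For $k<m$ we have $1/u_k=\bar r_i+r_iQ_{k-1}/Q_k$, which is nondecreasing by Appendix A.2. Since $u_m=0$, the sequence $u_0,\dots,u_{m+1}$ is nonincreasing. Since $r_iw_k+\bar r_iu_k=1$ for $0\le k\le m$ and $w_0=0$, the sequence $w_{-1},\dots,w_m$ is nondecreasing. Reindexing gives
$$E_i=\sum_{j=0}^{m-1}Q_j(u_{j+2}-u_{j+1})+\sum_{j=0}^{m-1}Q_j(w_{j-1}-w_j)\le0.$$
Together with (6), this proves the lemma. $\blacksquare$

### B.3 Proof of Theorem 4.3

The running time was established in Appendix B.1. Orient each pair $e=\{x,y\}\subset\mathcal A_i$ so that $y=x+v$, where $v$ is the vector of its class. Let $\delta_x$ denote the indicator function of $x$.

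**Step 1: the standard credit as a flow.** Define
$$\Phi_{i,e}:=\pi_i(x)\mathbf 1\{a_i=y\}-\pi_i(y)\mathbf 1\{a_i=x\}.$$
Only pairs containing $a_i$ contribute to the following sum, so
$$\sum_e\Phi_{i,e}(\delta_y-\delta_x)=\sum_{z\ne a_i}\pi_i(z)(\delta_{a_i}-\delta_z)=\delta_{a_i}-\pi_i=c_i^{\rm std}.$$

**Step 2: conditioning each edge.** Let $M$ be the class of $(i,e)$. Condition on the actions of the agents inactive in $M$ and on the pairs of the active agents. This conditions each agent separately. The bits $\xi_j$ of the active agents therefore remain independent.

On the event $a_i\in e$, the bit $\xi_i$ has mean $r_i=\pi_i(y)/(\pi_i(x)+\pi_i(y))$, and $\Phi_{i,e}=(\pi_i(x)+\pi_i(y))(\xi_i-r_i)$. Conditioning also on the sum of the bits gives

$$
\hat\Phi_{i,e}:=\mathbb E[\Phi_{i,e}\mid T_M]=\mathbf 1\{a_i\in e\}\big(\pi_i(x)+\pi_i(y)\big)(\hat r_i-r_i). \tag{7}
$$

We claim that $c_i^{\rm pw}=\sum_e\hat\Phi_{i,e}(\delta_y-\delta_x)$. At $z\ne a_i$, only the pair $\{a_i,z\}$ contributes to the right side. In either orientation its contribution is $(\pi_i(a_i)+\pi_i(z))h_i(z)-\pi_i(z)$, as in (2). Both sides sum to zero over $\mathcal A_i$, so they also agree at $a_i$.

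Since $T$ is a function of every $T_M$, the tower property gives $\mathbb E[\hat\Phi_{i,e}\mid T]=\mathbb E[\Phi_{i,e}\mid T]$. Hence $\mathbb E[c^{\rm pw}\mid T]=\mathbb E[c^{\rm std}\mid T]=c^{\rm mar}$. So $c^{\rm pw}$ is a credit assignment, and $\mathcal I(c^{\rm mar})\le\mathcal I(c^{\rm pw})$.

**Step 3: cost is at most energy.** Fix $i$ and the joint action. Let $f=c_i^{\rm pw}/\pi_i$ and $C=\sum_x\pi_i(x)f(x)^2$. By Cauchy–Schwarz,
$$C=\sum_e\hat\Phi_{i,e}\big(f(y)-f(x)\big)\le\Big(\sum_e\frac{\hat\Phi_{i,e}^2}{\pi_i(x)\pi_i(y)}\Big)^{1/2}\Big(\sum_e\pi_i(x)\pi_i(y)\big(f(y)-f(x)\big)^2\Big)^{1/2}.$$
The last sum runs over all unordered pairs, so it equals $\operatorname{Var}_{\pi_i}(f)\le C$. Thus

$$
\sum_x\frac{c_i^{\rm pw}(x)^2}{\pi_i(x)}\le\sum_e\frac{\hat\Phi_{i,e}^2}{\pi_i(x)\pi_i(y)}. \tag{8}
$$

**Step 4: the upper bound.** Sum (8) over $i$ and group the terms by class. By (7),
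$$\mathcal I(c^{\rm pw})\le\sum_{M\in\mathcal M}\mathbb E\sum_{i\text{ active in }M}\frac{(\hat r_i-r_i)^2}{r_i(1-r_i)}.$$
For each $M$, condition on the inactive actions and the active pairs, and apply Lemma 4.2. Each class contributes at most $2$, so $\mathcal I(c^{\rm pw})\le2|\mathcal M|$.

Jensen's inequality also gives
$$\mathbb E\hat\Phi_{i,e}^2\le\mathbb E\Phi_{i,e}^2=\pi_i(x)\pi_i(y)\big(\pi_i(x)+\pi_i(y)\big).$$
The right side of (8) therefore has mean at most $\sum_e(\pi_i(x)+\pi_i(y))=|\mathcal A_i|-1$. Together the two bounds give $\mathcal I(c^{\rm pw})\le\kappa$.

**Step 5: the lower bound.** Let $a^\circ$ attain $J$. Put $b^\circ=T(a^\circ)$ and $\mathcal D^\circ=\bigcup_i(\mathcal A_i-a_i^\circ)\setminus\{0\}$. Set $\pi_i(x)=\delta$ for all $x\ne a_i^\circ$, and let $\delta\to0$.

For $v\in\mathcal D^\circ$, let $n_v\ge1$ be the number of agents with $a_i^\circ+v\in\mathcal A_i$. Two or more agents deviate from $a^\circ$ with probability $O(\delta^2)$. Hence $\mathbb P(T=b^\circ+v)=n_v\delta+O(\delta^2)$, and each of these $n_v$ agents satisfies
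$$\mathbb P(a_i=a_i^\circ+v\mid T=b^\circ+v)=1/n_v+O(\delta).$$
The event $T=b^\circ+v$ thus contributes at least
$$\big(n_v\delta+O(\delta^2)\big)\cdot n_v\cdot\frac{(1/n_v+O(\delta))^2}{\delta}=1+O(\delta)$$
to $\mathcal I(c^{\rm mar})$. These $J$ events are disjoint, so $\sup_\pi\mathcal I(c^{\rm mar})\ge J$. $\blacksquare$

### B.4 Proof of Corollary 4.6

The pair $(a_j,T)$ carries the same information as $(a_j,\sum_{i\ne j}a_i)$, and these two components are independent. Theorem 4.3, applied to the other agents, gives
$$\mathbb E[c^{(j)}\mid a_j,T]=\mathbb E[c^{\rm std}\mid a_j,T],\qquad\mathcal I(c^{(j)})\le\kappa+K-1.$$
Repeat the proof of Lemma 2.2 with $(a_j,T)$ in place of $T$. It shows that $R_j\sum_t\psi_{c^{(j)}}$ is unbiased for $\nabla\mathbb ER_j$, with second moment at most $H\lambda(\kappa+K-1)$. Average over $j$ and use convexity of the squared norm. $\blacksquare$

### B.5 Proof of Proposition 4.7

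Fix $i$. For $k\ne i$ let $U_k=\frac{p_i(b_k)}{p_k(b_k)}(\psi_i(b_k)-\psi_i(b_i))$, and let $G$ be a bounded symmetric function of $(b_1,\dots,b_N)$. Then $\mathbb E[U_kG]$ equals the mean of $(\psi_i(b_k)-\psi_i(b_i))G$ when $b_k$ is drawn from $p_i$. Under that law $b_i$ and $b_k$ are exchangeable, so the mean is zero. This proves the first claim.

Next, $\mathbb E[U_k\mid b_i]=-\psi_i(b_i)$, and (3) can be written as
$$\hat\psi_i=w_{ii}\psi_i(b_i)+\sum_{k\ne i}w_{ik}\big(U_k+\psi_i(b_i)\big).$$
Given $b_i$, the summands with $k\ne i$ are independent and centered. All terms are therefore orthogonal. Since $b_i$ and $b_k$ are independent and $\mathbb E\psi_i(b_i)=0$,
$$\mathbb E\|U_k+\psi_i(b_i)\|^2=\mathbb E\|U_k\|^2-I_i=V_{ik}.$$
Also $V_{ii}=I_i$. Hence $\mathbb E\|\hat\psi_i\|^2=\sum_kw_{ik}^2V_{ik}=(\sum_kV_{ik}^{-1})^{-1}$.

For untransformed Gaussians with $\Delta=\|\theta_i-\theta_k\|$, completing the square gives
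$$I_i=d,\qquad\int\frac{p_i^2}{p_k}=e^{\Delta^2},\qquad\int\frac{\|\nabla p_i\|^2}{p_k}=e^{\Delta^2}(d+\Delta^2).$$
Applying a common map replaces $p_i/p_k$ and $\nabla p_i/p_k$ by their conditional expectations under the $k$-th law. By Jensen's inequality, none of the three quantities increases. For $\Delta\le1$ it follows that
$$V_{ik}\le e(d+1)+d(e-1)<8d.$$
An agent in a group of size $m$ thus has $\mathbb E\|\hat\psi_i\|^2\le8d/m$, and each group contributes at most $8d$. $\blacksquare$

## C Details for Applications

### C.1 Proof of Theorem 5.1

**Upper bound.** By Definition 2.1,
$$\mathbb E[R\,c_i^{\rm pw}(x)]=\mathbb E\big[q(T)(\mathbf 1\{a_i=x\}-\pi_i(x))\big]=\pi_i(x)A_i(x).$$
The average of $R\,c_i^{\rm pw}(x)/\pi_i(x)$ over $n$ on-policy samples is therefore unbiased, with risk at most $\mathcal I(c^{\rm pw})/n\le\kappa/n$. By independence of the agents, the zero estimator has risk $\sum_i\operatorname{Var}(\mathbb E[q\mid a_i])\le\operatorname{Var}(q)\le1/4$.

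**Lower bound.** Take $a^\circ$, $b^\circ$ and $\mathcal D^\circ$ as in Step 5 of Appendix B.3. For each $v\in\mathcal D^\circ$, choose an agent $i_v$ with $x_v:=a^\circ_{i_v}+v\in\mathcal A_{i_v}$. Set $\pi_{i_v}(x_v)=\delta:=1/(8J)$. Give all other deviations from $a^\circ$ positive probabilities with sum at most $1/8$. Then the probability that any agent deviates is at most $1/4$.

Let $\omega$ be uniform on $\{\pm1\}^{\mathcal D^\circ}$, and put $\gamma^2=\min\{1/4,J/(16n)\}$. Rewards are Bernoulli, with $q(b^\circ+v)=\frac12+\gamma\omega_v$ and $q=\frac12$ elsewhere. Each advantage is linear in $\omega$. The coefficient of $\omega_v$ in $A_{i_v}(x_v)$ is
$$\gamma\big[\mathbb P(T=b^\circ+v\mid a_{i_v}=x_v)-\mathbb P(T=b^\circ+v)\big]\ge\gamma\big(\tfrac34-\tfrac14\big)=\gamma/2.$$

Let $Y$ be the transcript of any procedure, including its internal randomness. Each reward depends on at most one $\omega_v$. The likelihood therefore factorizes, and the $\omega_v$ are independent given $Y$. The Bayes risk is at least
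$$\sum_v\delta\,\mathbb E\operatorname{Var}\big(A_{i_v}(x_v)\mid Y\big)\ge\frac{\delta\gamma^2}{4}\sum_v\Big(1-\mathbb E\big[\mathbb E[\omega_v\mid Y]^2\big]\Big).$$

Write $I(\cdot\,;\cdot)$ for mutual information. Pinsker's inequality gives $\mathbb E[\mathbb E[\omega_v\mid Y]^2]\le2I(\omega_v;Y)$. Independence of the signs and the chain rule give
$$\sum_vI(\omega_v;Y)\le I(\omega;Y)\le n\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\gamma)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4n\gamma^2.$$
The Bayes risk is thus at least
$$\frac{\delta\gamma^2}{4}(J-8n\gamma^2)\ge\frac{\delta\gamma^2J}{8}=\frac{\gamma^2}{64}\ge2^{-10}\min\{1,J/n\}.\qquad\blacksquare$$

### C.2 Proof of Corollary 5.2

Here $F(s)$ is block diagonal with blocks $\operatorname{Cov}_{\pi_i}(\phi_i)\preceq I$, and $\nabla^2\log\pi(a\mid s)=-F(s)$. Let $\Psi=\sum_t\psi(s_t,a_t)$. Then
$$\nabla^2\eta=\mathbb E[R\,\Psi\Psi^\top]-\mathbb E\Big[R\sum_tF(s_t)\Big].$$
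Both matrices on the right lie between $0$ and $HI$, so $\|\nabla^2\eta\|_{\rm op}\le H$. Theorem 4.3 gives $\mathbb E\|g_{c^{\rm pw}}\|^2\le H\kappa$. By Taylor's theorem,
$$\mathbb E\eta(\theta^{t+1})\ge\mathbb E\eta(\theta^t)+\alpha\,\mathbb E\|\nabla\eta(\theta^t)\|^2-\tfrac12\alpha^2H^2\kappa.$$
Sum over $t$ and use $0\le\eta\le1$. The average squared gradient is at most $1/(\alpha n)+\alpha H^2\kappa/2=H\sqrt{2\kappa/n}$. $\blacksquare$

### C.3 Proof of Corollary 5.3

Let $y_i^t(x)=\ell_t(T(a^t))\,c_i^{\rm pw}(x)/\pi_i^t(x)$. Since $0\le h_i\le1$, formula (2) gives $-\pi_i(z)\le c_i^{\rm pw}(z)\le\pi_i(a_i)$ for $z\ne a_i$. It follows that $c_i^{\rm pw}(a_i)\ge-(K-1)\pi_i(a_i)$. Hence $\alpha y_i^t(x)\ge-1$ for all $x$.

We also have $\sum_x\pi_i^t(x)y_i^t(x)=0$, and $e^{-u}\le1-u+u^2$ for $u\ge-1$. The normalizing constant of the update therefore satisfies
$$\log\sum_x\pi_i^t(x)e^{-\alpha y_i^t(x)}\le\alpha^2\sum_x\pi_i^t(x)y_i^t(x)^2.$$
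Fix $z\in\mathcal A_i$. Using $\pi_i^1(z)\ge1/K$ and $\pi_i^{n+1}(z)\le1$, we obtain
$$-\sum_ty_i^t(z)\le\frac{\log K}{\alpha}+\alpha\sum_{t,x}\pi_i^t(x)y_i^t(x)^2.$$

As in Appendix C.1, the conditional mean of $-y_i^t(z)$ given the past and $\ell_t$ equals that of $\ell_t(T(a^t))-\ell_t(T(z,a^t_{-i}))$. Take expectations, maximize over $z$, and sum over $i$. Theorem 4.3 then yields
$$\sum_i\operatorname{Reg}_i\le\frac{N\log K}{\alpha}+\alpha\kappa n\le2\sqrt{\kappa Nn\log K}+NK\log K.\qquad\blacksquare$$
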